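# The Optimal Lifetime of Transport Mean Fields for Weakly Coupled Integrate-and-Fire Networks with Slow Band-Limited Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport mean field systems predict the firing rate of an integrate-and-fire network by rotating its initial phase density rigidly. We determine how long such a prediction can remain accurate. The neurons are identical and noiseless, the coupling $w$ is weak, and the synaptic time constant is fixed. The input has bandwidth $\epsilon\ll1$ and exceeds rheobase by an amount in $[a,b]$, with $a>0$. For every $C^1$ one-dimensional neuron model we construct a transport system whose spike count error grows at rate at most $C(|w|+\epsilon\lambda e^{-\sigma/\epsilon})$, where

$$\sigma=2\pi\int_0^a\frac{\Omega(I)\,dI}{\sqrt{(a-I)(b-I)}}.$$

Here $\Omega$ is the frequency-current curve, and $\lambda$ is $1/\log(1/\epsilon)$ for neurons of leaky type and constant otherwise. For neurons of leaky or quadratic type, no time-invariant transport system with bounded coefficients improves this worst-case rate by more than a constant factor. The lower bound rests on a Landau–Zener formula, with its exact prefactor, for the distortion that a slow sinusoid produces in an uncoupled population.

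## Introduction

A population of noiseless neurons keeps a record of its initial voltages, which appears in the firing rate as a fast oscillation. Mean field systems built on the asynchronous state discard this record. Exact neural mass models resolve fast oscillations, but rely on the quadratic integrate-and-fire neuron [2].

Nicola and Campbell [1] recently proposed a mean field for general one-dimensional neurons. They pass to the phase variable of [3], neglect the term produced by the time derivative of the current, and obtain a phase density that rotates without changing shape. Their simulated networks follow this prediction at first and later drift away. They give no error bound, which leaves open how much of the drift a better rotation frequency could remove.

Two lines of work bear on this question. Periodic inputs can entrain integrate-and-fire neurons [4–6], and a rigid rotation cannot describe entrainment. On the other hand, Neishtadt [7] proved that analytic near-identity maps are exponentially close to flows. Treschev's continuous averaging [8] relates the exponent to the complex time for which the flow exists, and Gelfreich and Vieiro [9] give explicit constants. These embedding theorems are upper bounds and do not give the true error for a particular neuron. The true error is known for the quadratic neuron with infinite threshold and reset, where a Riccati substitution turns the problem into above-barrier reflection [10]. A finite reset destroys that reduction.

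Here, we find the optimal lifetime up to a constant factor for a class that includes the leaky, quadratic and exponential neurons with finite reset. The inputs are slow and band-limited, like the sums of cosines used in [1], and the coupling is weak. For uncoupled leaky neurons the lifetime has order $\epsilon^{-1}\log(1/\epsilon)\,e^{\sigma/\epsilon}$. The proof compares exact local phases in complex time, an idea taken from Écalle–Voronin theory [12] and from Lazutkin's treatment of separatrix splitting [13]. The contributions are the extremal exponent over all band-limited inputs, the prefactors for neurons with a reset, and the matching lower bound.

## Results

### Background

We study the large network limit of

$$\dot v=F(v)+c(\epsilon t)+ws(t),\qquad \tau_s\dot s=-s+\nu(t),\tag{1}$$

with a reset from $v_{thr}$ to $v_{reset}$, both finite. The flux through threshold is $\nu$, the initial density $\rho_0$ is bounded, and $F\in C^1$. Currents are measured from rheobase, so that $\min F=0$.

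Fix $0<a<b$, and put $m=(a+b)/2$ and $A=(b-a)/2$. The input $c$, which includes the bias, belongs to the class $\mathcal B$ of functions $\mathbb R\to[a,b]$ with Fourier spectrum in $[-1,1]$. At a constant current $I>0$, the period and the phase are

$$T(I)=\frac1{\Omega(I)}=\int_{v_{reset}}^{v_{thr}}\frac{dv}{F(v)+I},\qquad g(v,I)=\Omega(I)\int_{v_{reset}}^{v}\frac{dv'}{F(v')+I}.\tag{2}$$

Suppose $F$ vanishes at a single point $v_*$. We call $F$ of *leaky type* if $v_*$ is an endpoint and $F'(v_*)\ne0$. We call it of *quadratic type* if $v_*$ is interior, $F\in C^2$ and $F''(v_*)>0$.

A *transport system* predicts the flux by

$$\hat\nu=p(\theta)\,\dot\theta,\qquad \dot\theta=\hat\Omega(t,w\hat s),\qquad \tau_s\dot{\hat s}=-\hat s+\hat\nu,\tag{3}$$

with $\theta(0)=0$ and $\hat s(0)=s(0)$. Here $p$ is a probability density on $\mathbb R/\mathbb Z$ and $\hat\Omega$ is continuous. Both may depend on the entire input, on $\rho_0$ and on the parameters, subject to two conditions:

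- **Time invariance.** Shifting the input in time shifts $\hat\Omega$ by the same amount.
- **Bounded coefficients.** For a fixed $M$, we have $p\le M$ and $0\le\hat\Omega\le M$, and $\hat\Omega$ is $M$-Lipschitz in its second argument.

Time invariance allows any derivatives or filters of the input, even acausal ones. Without it, one could take $p=1$ and let $\hat\Omega$ be the true flux. The phase-domain solution of [1] is the case $\hat\Omega=\Omega(c+w\hat s)$, with $p(-u)$ the density of the phase $u=g$ at time $0$.

We measure the error by the spike count per neuron:

$$N(t)=\int_0^t\nu,\qquad \hat N(t)=\int_0^t\hat\nu,\qquad E(t)=\sup_{[0,t]}|N-\hat N|.$$

Integration by parts gives $|s-\hat s|\le2E/\tau_s$. Let $\lambda=1/\log(1/\epsilon)$ if $F$ is of leaky type, and $\lambda=1/(2\pi)$ otherwise. Set

$$\sigma=2\pi\int_0^a\frac{\Omega(I)\,dI}{\sqrt{(a-I)(b-I)}},\qquad \delta=\lambda e^{-\sigma/\epsilon},\qquad R=|w|+\epsilon\delta.\tag{4}$$

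The first correction to the frequency is a geometric phase in the sense of [11], defined by

$$G'(I)=\int_{v_{reset}}^{v_{thr}}g_I\,g_v\,dv,\qquad G(a)=0.\tag{5}$$

Throughout, $\epsilon$ and $|w|$ are sufficiently small. The required smallness and all constants depend only on $F,a,b,\tau_s,s(0),\sup\rho_0$ and, in the lower bound, $M$. The symbol $\asymp$ means equality up to such constants.

**Theorem 1.** *For every $F$ there is a transport system with*

$$\hat\Omega=\Omega(c(\epsilon t))+\frac{d}{dt}G(c(\epsilon t))+O(\epsilon^2)$$

*such that $E(t)\le C(\delta+|w|+Rt)$ for all $c\in\mathcal B$ and all $t\ge0$.*

**Theorem 2.** *Let $F$ be of leaky or quadratic type, $w=0$, $c(\tau)=m-A\cos\tau$ and $P=2\pi/\epsilon$. There is a function $\Theta$ on $[-2P,2P]$, with $\dot\Theta=\Omega(c(\epsilon t))+O(\epsilon)$, that increases by exactly $1$ between consecutive spikes of any neuron. For $|t|\le P$ and $z=\Theta(t)$,*

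$$\Theta(t-P)=z-\alpha+2\delta\cos2\pi(z-z_0)+o(\delta)\qquad(\epsilon\to0).\tag{6}$$

*The remainder is $1$-periodic in $z$ and is $o(\delta)$ in $C^1$. The numbers $\alpha$ and $z_0$ do not depend on $z$, and $\alpha=\int_0^P\Omega(c(\epsilon t))\,dt+O(1)$ is continuous in $\epsilon$.*

Modulo $1$, equation (6) is the map that advances a neuron by one input cycle. When $\alpha$ is an integer, it has exactly one stable and one unstable fixed point, with multipliers $1\mp(4\pi+o(1))\delta$. Arbitrarily slow sinusoids therefore synchronize an uncoupled population completely.

**Theorem 3.** *Let $F$ be of leaky or quadratic type and let $\rho_0$ be uniform. For each small $\epsilon$ and $w$ there is an input $c\in\mathcal B$, either a sinusoid or a constant, for which every transport system satisfies*

$$E(t)\ge C^{-1}\min(1,Rt)\qquad\text{for all }t\ge C/\epsilon.$$

*If $|w|\ge\epsilon\delta$, this holds for all $t\ge C$.*

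For these neurons, fix a large $M$ and a small error tolerance. By Theorems 1 and 3, the longest time for which a transport system can guarantee that tolerance is

$$t_{\max}\asymp\frac{1}{|w|+\epsilon\lambda e^{-\sigma/\epsilon}}.$$

We will use some elementary facts about (1). While $|ws|\le a/2$, interspike intervals are bounded above and below, so $|s|\le C$. For small $w$ these bounds therefore hold for all time. A "neuron" means any characteristic of (1). Neurons keep their cyclic order, so consecutive spike times of any one of them satisfy

$$N(t_{k+1})=N(t_k)+1.\tag{7}$$

On bounded time intervals $\nu$ is bounded above, and it is bounded away from zero if $\rho_0$ is uniform.

### Derivation of the Corrected Transport System

Each $c\in\mathcal B$ is entire of exponential type at most $1$. The Duffin–Schaeffer inequality [14, §6.2] states that $|c(x+iy)-m|\le A\cosh y$. Hence $c,c',c''$ are uniformly bounded on each horizontal strip, and

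$$\operatorname{Re}c(x+iy)\ge j(y):=m-A\cosh y\ge a\,(1-|y|/y_c),\qquad |y|\le y_c,\tag{8}$$

where $y_c>0$ is the zero of $j$. The substitution $I=j(y)$ gives

$$H:=\frac1\epsilon\int_0^{y_c}\Omega(j(y))\,dy=\frac{\sigma}{2\pi\epsilon}.$$

We need (2) and (5) for complex currents with $|\arg I|\le3\pi/4$ and $0<|I|\le C$. The argument of $F+I$ lies between $0$ and $\arg I$, so $|F+I|\asymp F+|I|$ and $|T(I)|\asymp T(|I|)$. Define

$$\kappa=\frac{\epsilon T(|I|)}{|I|},\qquad \gamma=-\frac{|I|\,T'(|I|)}{T(|I|)}\in(0,1].$$

The quantity $\kappa$ decreases with $|I|$ and controls the relative change of the current during one interspike interval. Both $\kappa$ and $\gamma$ change by a bounded factor when $|I|$ does. Differentiating (2) gives

$$g_I=\Omega(I)\left(g\int_{v_{reset}}^{v_{thr}}-\int_{v_{reset}}^{v}\right)\frac{dv'}{(F(v')+I)^2},\tag{9}$$

and consequently

$$|g_I|+|G'|\le C\gamma/|I|,\qquad |\operatorname{Im}G|\le C.\tag{10}$$

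The second bound follows by integrating the first along a circular arc from the real axis.

As $I\to0$, rescaling $v-v_*$ in the integrals gives the following asymptotics.

- For leaky type, with $\mu=|F'(v_*)|$, we have $T(I)\sim\mu^{-1}\log(1/|I|)$ and $\int I(F+I)^{-2}dv\to1/\mu$. Thus $\gamma\sim1/\log(1/|I|)$.
- For quadratic type, with $\mu=F''(v_*)/2$, we have $T(I)\sim\pi/\sqrt{\mu I}$.

For every $F$,

$$\gamma\le C\lambda\kappa^{-1/2}\qquad\text{whenever }\kappa\le1.\tag{11}$$

Only leaky type needs checking. If $|I|\le\sqrt\epsilon$, then $\gamma\le C\lambda$. Otherwise $\kappa\le C\sqrt\epsilon\log(1/\epsilon)\le\lambda^2$.

Let $\tau=\epsilon t$ and $I=c(\tau)$, and introduce

$$\zeta=\frac1\epsilon\int_0^\tau\Omega(c(\tau'))\,d\tau',\qquad Z=\zeta+G(I),\qquad W=\frac1\epsilon\int_0^I\Omega(I')\,dI'.$$

Then $|W|\le C/\kappa$ and $dW/d\zeta=c'(\tau)$. In the coordinate $Z$, write the spike-to-spike map of an uncoupled neuron as $f(Z)=Z+1+r(Z)$. The next three lemmas are proved in the Materials and Methods.

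**Lemma 1.** *The function $\tau(\zeta)$ extends holomorphically to $|\operatorname{Im}\zeta|<H$, with $|\operatorname{Im}\tau|<y_c$, and $1/\kappa$ is uniformly Lipschitz in $\zeta$ there. For a large constant $K_0$, the functions $\zeta(Z)$ and $r(Z)$ extend holomorphically to $S=\{|\operatorname{Im}Z|<H-K_0\}$. With $D=H-|\operatorname{Im}Z|$,*

$$\kappa\le C/D,\qquad dZ/d\zeta=1+O(\kappa),\qquad |r|\le C\gamma\kappa^2\le C\lambda\kappa^{3/2}.$$

*Moreover,*

$$r=\int(G'-g_I)\,dI,\tag{12}$$

*taken from $v_{reset}$ to $v_{thr}$ along the solution of $d\tau/dv=\epsilon/(F(v)+c(\tau))$ that starts at $\tau(Z)$. Along this solution $I$ changes by a factor $1+O(\kappa)$.*

Fix $L=10+100\,\Omega(b)$.

**Lemma 2.** *For $Z\in S$, we have $\sum_{|k|\le2L/\epsilon}\kappa(Z+k)^{3/2}\le CD^{-1/2}$.*

**Lemma 3.** *There is a constant $K$ such that, for each real $x$, the rectangle $|\operatorname{Re}z-x|<L/\epsilon$, $|\operatorname{Im}z|<H-K$ carries a holomorphic function $\Psi_x$, real for real $z$, with*

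$$\Psi_x(z+1)=f(\Psi_x(z)),\qquad |\Psi_x(z)-z|\le\min(1/10,\,C\lambda).$$

*The construction is continuous in $x$ and $\epsilon$ and commutes with real translations of $Z$. If $\kappa=O(\epsilon)$ on the line $\operatorname{Re}Z=x$, then $\Psi_x(z)-z=O(\epsilon)$ for $|\operatorname{Re}z-x|\le3$.*

The inverse $\Theta_x=\Psi_x^{-1}$ exists on the rectangle shrunk by $1$. It is an exact local phase, in that $\Theta_x\circ f=\Theta_x+1$. For $|x-x'|\le L/(2\epsilon)$, the function $\Theta_{x'}(\Psi_x(z))-z$ is therefore $1$-periodic. It is $O(\lambda)$ for $|\operatorname{Im}z|\le H-K-2$, so shifting the contour bounds its $k$th Fourier coefficient by

$$C\lambda\,e^{-2\pi|k|(H-K-2)}.\tag{13}$$

On the real axis this gives

$$\Theta_{x'}-\Theta_x=\text{constant}+O(\delta).\tag{14}$$

For real $z$ with $|z-x|\le3L/(4\epsilon)$, Cauchy's estimate gives $\Psi_x''=O(\epsilon^2)$. Since also $\Psi_x(z+1)-\Psi_x(z)=1+O(\epsilon^2)$, we obtain $\Theta_x'=1+O(\epsilon^2)$ at real points within $L/(2\epsilon)$ of $x$.

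**Proof of Theorem 1.** We average the local frequencies. With $Z=Z(t)$, define

$$\hat\Omega(t)=\dot Z\cdot\epsilon\int_{Z-1/\epsilon}^{Z}\Theta_x'(Z)\,dx.$$

A time shift of the input changes $Z$ by a real constant, so this rule is time invariant. It also satisfies $\hat\Omega=\dot Z+O(\epsilon^2)$, which is the stated expansion.

Regard $\theta$ as a function of $Z$. For $Z_1\le Z_2\le Z_1+1/\epsilon$, Fubini's theorem and (14) give

$$\big[\theta-\Theta_{Z_1}\big]_{Z_1}^{Z_2}=\epsilon\int_{Z_1-1/\epsilon}^{Z_2}dx\int_{[Z_1,Z_2]\cap[x,\,x+1/\epsilon]}(\Theta_x-\Theta_{Z_1})'\,dZ=O(\delta).$$

Coupling changes each interspike interval by $O(|w|)$, so each local phase advances by $1+O(|w|)$ per spike. Summing over successive windows, the spike times of any neuron satisfy

$$\theta(t_k)=\theta(t_0)+k+O(\delta+Rk).\tag{15}$$

Let $t_*$ be the first spike time of the neuron that starts at $v_{reset}$. Then $N(t_*)=1$ and $\theta(t_*)=1+O(\delta+|w|)$. Define $\Pi$ by $\Pi(\theta(t)/\theta(t_*))=N(t)$ on $[0,t_*]$ and by $\Pi(\theta+1)=\Pi(\theta)+1$. Put $p=\Pi'$. This density is bounded, and $\hat N=\Pi(\theta)$.

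Every $t\ge0$ equals $t_k$ for a neuron with $t_0\in[0,t_*)$ and $k\le Ct$. By (15) and (7),

$$\hat N(t)=N(t_0)+k+O(\delta+|w|+Rt)=N(t)+O(\delta+|w|+Rt).\qquad\square$$

### Uncoupled Population with Sinusoidal Input

**Proof of Theorem 2.** Let $Q=\zeta(2\pi)$. Write $\Psi_\pm$ and $\Theta_\pm$ for the functions based at $x=\pm Q/2$. Since $f(Z+Q)=f(Z)+Q$, we have $\Theta_+(Z)=\Theta_-(Z-Q)+Q$. Put

$$\Theta(t)=\Theta_-(Z(t)),\qquad h=\Theta_+\circ\Psi_-,\qquad h(z)-z=\sum_kh_ke^{-2\pi ikz}.$$

Then $\Theta(t-P)=h(\Theta(t))-Q$, and we take $\alpha=Q-h_0$. By (13), the terms with $|k|\ge2$ contribute $o(\delta)$ in $C^1$. Since $h$ is real on the real axis, it remains to prove $|h_1|\sim\delta$.

*Location of the singularity.* The input is real on each line $\operatorname{Re}\tau=k\pi$, so $\zeta$ maps that line into $\operatorname{Re}\zeta=kQ/2$. It follows that $\tau(\zeta)$ maps the rectangle $|\operatorname{Re}\zeta|\le Q/2$, $0\le\operatorname{Im}\zeta<H$ into $|\operatorname{Re}\tau|\le\pi$, $0\le\operatorname{Im}\tau\le y_c$. The only zero of $c$ there is $iy_c$, where

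$$c'(iy_c)=i\beta,\qquad \beta=\sqrt{ab},\qquad \zeta(iy_c)=iH.$$

Thus $|I|\asymp|\tau-iy_c|$, and integrating $\Omega(c)$ from $iy_c$ gives $|\zeta-iH|\le C/\kappa$. The reverse bound holds because $1/\kappa$ is Lipschitz and tends to $0$ as $\zeta\to iH$ along the imaginary axis. Hence $\kappa\asymp1/|\zeta-iH|$.

Define $I_*>0$ by $\pi I_*=\beta\epsilon T(I_*)$, and set

$$X=I/I_*,\qquad Z_*=iH+G(I_*),\qquad \xi=Z-Z_*.$$

Then $I_*\to0$ and $I_*\ge\epsilon/C$, so $G(I_*)=O(\log(1/\epsilon))$. Since $T$ decreases, $\kappa\le C$ implies $C^{-1}\le|X|\le C/\kappa$. By (10), $|G(I)-G(I_*)|\le C/\kappa$. Periodicity now gives

$$\kappa\le C/\operatorname{dist}(Z,\,Z_*+Q\mathbb Z)\qquad\text{in the upper half of }S.\tag{16}$$

In particular $\kappa=O(\epsilon)$ on the lines $\operatorname{Re}Z=\pm Q/2$, so the last part of Lemma 3 applies to $\Psi_\pm$.

Take $z=Z_*+\xi$ with $\operatorname{Im}\xi=-K-2$ and $0\le\operatorname{Re}\xi\le1$. Following the orbit $\Psi_-(z+k)$ from one line to the other gives

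$$h(z)-z=\sum_{-Q/2\le\operatorname{Re}z+k<Q/2}r(\Psi_-(z+k))+O(\epsilon).\tag{17}$$

The partial sum over $k<n$ equals $\Psi_-(z+n)-z-n+O(\epsilon)$. By (16), the $k$th term is at most $C\lambda(1+|k|)^{-3/2}$, so we may pass to the limit term by term. Also,

$$|h_1|=e^{-\sigma/\epsilon}\left|\int_0^1(h(z)-z)\,e^{2\pi i\xi}\,d\operatorname{Re}\xi\right|.\tag{18}$$

When $\zeta-iH$ stays in a compact subset of the lower half-plane, we have $|X|\asymp1$ and $c'(\tau)\to i\beta$. Integrating $dW/d\zeta=c'$ from $iH$ then yields

$$\int_0^X\frac{T(I_*)}{T(I_*X')}\,dX'=\frac{\pi W}{\beta}=i\pi(\zeta-iH)+o(1).\tag{19}$$

*Leaky type.* Here $\log(1/I_*)\sim\log(1/\epsilon)$, and (10) gives $G(I)-G(I_*)=O(\lambda)\to0$. The integrand in (19) tends boundedly to $1$, so $X=i\pi\xi+o(1)$.

Parametrize the voltage by $u=g(v,I_*)\in[0,1]$. The solution in (12) obeys

$$\frac{dX}{du}=\frac{\pi c'(\tau)}{\beta}\,\frac{F+I_*}{F+I_*X}.$$

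For any fixed $B$, the interval $\{F\le BI_*\}$ has $u$-length $O(\lambda)$. Therefore $F/I_*\to\infty$ at each fixed $u\in(0,1)$. It follows that $dX/du\to i\pi$, $g_v\,dv/du\to1$ and $g\to u$, all boundedly.

Since $\Omega(I)/\lambda\to\mu$, equation (9) shows that $Ig_I/\lambda$ tends boundedly to $u$ if $v_*=v_{thr}$, and to $u-1$ if $v_*=v_{reset}$. In both cases $I(G'-g_I)/\lambda\to\frac12-u$. By (12),

$$\frac{r(Z_*+\xi)}{\lambda}\longrightarrow r_0(\xi)=\int_0^1\frac{\frac12-u}{\xi+u}\,du$$

locally uniformly. Because $\Psi_-(z)-z=O(\lambda)\to0$, equation (17) gives $(h(z)-z)/\lambda\to\sum_kr_0(\xi+k)$. The integral in (18), divided by $\lambda$, therefore tends to

$$\int_{\operatorname{Im}\xi=-K-2}r_0(\xi)e^{2\pi i\xi}\,d\xi=2\pi i\int_0^1\left(\tfrac12-u\right)e^{-2\pi iu}\,du=1,$$

where we closed the contour around $[-1,0]$. Thus $|h_1|\sim\delta$.

*Quadratic type.* Put $V=(v-v_*)\sqrt{\mu/I_*}$. Then $g\to\frac12+\frac1\pi\arctan(V/\sqrt X)$. The limiting integrand in (5) is odd in $V$, so again $G(I)-G(I_*)\to0$. Equation (19) becomes $\frac23X^{3/2}=i\pi\xi+o(1)$.

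The equation for the solution in (12) converges to

$$\frac{dX}{dV}=\frac{i}{V^2+X}.\tag{20}$$

The right-hand sides and their $X$-derivatives are dominated by $C/(1+V^2)$, because $F\asymp(v-v_*)^2$. By Gronwall's inequality, $f$ converges locally uniformly, in the coordinate $\xi$, to the map $f_0$ that (20) defines from $V=-\infty$ to $V=+\infty$. This reduces the problem to the classical Airy computation behind [10].

If $\mathcal A''=X\mathcal A$, then $U=\mathcal A'(X)-iV\mathcal A(X)$ satisfies $dU/dV=VU/(V^2+X)$ along (20). The ratio of two such functions $U$ is constant. Letting $V\to\pm\infty$ shows that $f_0$ preserves $\mathcal A(X)/\operatorname{Ai}(X)$. The denominator has no zeros off the negative axis. With $\omega=e^{2\pi i/3}$, the two invariants

$$B_\pm=\omega^{\pm1}\operatorname{Ai}(\omega^{\pm1}X)/\operatorname{Ai}(X)$$

satisfy the connection formula $B_++B_-=-1$.

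Along a subsequence $\epsilon\to0$, the points $\Psi_-(z+k)-Z_*$ converge to an orbit $\xi_k$ of $f_0$, and $h(z)-Z_*$ converges to some $\xi^+$. By (17) and the bound on its terms, $\xi_k-k$ tends to $\xi$ as $k\to-\infty$ and to $\xi^+$ as $k\to+\infty$. In these two limits $\arg X$ tends to $-\pi/3$ and to $\pi/3$. The expansion $\operatorname{Ai}(X)\sim e^{-\frac23X^{3/2}}/(2\sqrt\pi X^{1/4})$, valid for $|\arg X|<\pi$, then gives

$$B_+=ie^{2\pi i\xi},\qquad B_-=-ie^{2\pi i\xi^+}.$$

Since $|\xi^+-\xi|\le1/5$, the connection formula determines the limit uniquely:

$$h(z)-z\longrightarrow\frac1{2\pi i}\log\left(1-ie^{-2\pi i\xi}\right).$$

The integral in (18) tends to $-1/(2\pi)$, so again $|h_1|\sim\delta$. $\square$

### Lower Bound for Every Transport System

A rigid rotation cannot let one neuron gain on a reference period while another falls behind it. We first make this quantitative.

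Let $n,q$ be positive integers and $P>0$. Suppose two neurons fire at the times $t_\pm+nP$, and fired $nq$ spikes earlier at the times $t_\pm\mp e_\pm$, where $e_\pm\ge e>0$. Suppose the times $t_\pm$ and $t_\pm\mp e_\pm$ lie in $[0,C]$. By (7) and the lower bound on $\nu$, the true count on $[t_+,t_++nP]$ is at most $nq-e/C$. The true count on $[t_-,t_-+nP]$ is at least $nq+e/C$.

Suppose also that the increments of $\theta$ over these two intervals differ by at most $e'$. If the first increment is at least $nq$, the first predicted count is at least $nq$. Otherwise the second predicted count is at most $nq+Me'$. In either case,

$$2E(nP+C)\ge e/C-Me'.\tag{21}$$

**Proof of Theorem 3.** Let $\eta<1$ be a small constant.

*Case 1: $|w|<\eta\epsilon\delta$.* The number $\alpha$ in Theorem 2 is continuous and equals $\text{const}/\epsilon+O(1)$. We can therefore choose $\epsilon'\le\epsilon$ with $1/\epsilon'-1/\epsilon\le C$ for which $\alpha$ is an integer $q$. The current $m-A\cos\epsilon't$ is admissible, and $\delta(\epsilon')\asymp\delta(\epsilon)$. We may thus rename $\epsilon'$ as $\epsilon$.

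For a neuron of the coupled network put $z_l=\Theta(t_{lq}-lP)-z_0$, where $z_0$ on the right is the offset in (6). Coupling contributes $O(q|w|)=O(\eta\delta)$ per input cycle, so

$$z_{l+1}=z_l+2\delta\cos2\pi z_l+o(\delta)+O(\eta\delta).$$

Choose $t_\pm$ with $\Theta(t_\pm)-\Theta(0)\in[1,2)$ at which the cosine in (6) equals $\pm1$. For $1\le n\le1/(100\delta)$, follow the neurons that fire at $t_\pm+nP$ backwards through $n$ cycles. Each $z_l$ stays within $3/100$ of $z_n$, so $e_\pm\asymp n\delta$.

By time invariance, $\hat\Omega(t,0)$ has period $P$. Since $\hat s$ is bounded, $e'\le C|w|nP\le C\eta n\delta$. For small $\eta$, (21) gives $E(nP+C)\ge n\delta/C$. This is the claim, because $R\asymp\epsilon\delta$ and $E$ is nondecreasing.

*Case 2: $|w|\ge\eta\epsilon\delta$.* Now $R\asymp|w|$, and first-order averaging suffices. Take $c\equiv a$ and $T=T(a)$. Let $v_0(u)$, $0\le u\le T$, be the uncoupled orbit from reset, and put $Y=1/\dot v_0$. The uncoupled flux $\nu_0$ has period $T$ and satisfies $\nu_0(-u)=\rho_0/Y(u)$. Let $s_0$ be the periodic solution of $\tau_s\dot s_0=-s_0+\nu_0$, and define

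$$\Gamma(t)=\int_0^TY(u)\,s_0(t+u)\,du.$$

The function $\Gamma$ is not constant. If it were, the Fourier coefficients of $Y$ and $\nu_0$ would have zero product at every nonzero frequency. Writing $\langle\cdot\rangle$ for the mean over a period, we would get $\langle Y(u)\nu_0(-u)\rangle=\langle Y\rangle\langle\nu_0\rangle$, that is, $\langle Y\rangle\langle1/Y\rangle=1$. By Cauchy–Schwarz, $Y$ and hence $F$ would be constant.

Each interspike interval is $T+O(|w|)$. By (7), $N$ differs from its uncoupled value by $O(|w|(1+t))$, so $s=s_0+O(e^{-t/\tau_s}+|w|(1+t))$. The phase $u=Tg(v,a)$ obeys $\dot u=1+wsY(u)$. Integrating over $n$ interspike intervals gives, for $t_0\le C$,

$$t_n-t_0=nT-nw\Gamma(t_0)+O(|w|+n^2w^2).$$

Take $q=1$ and $P=T-w\langle\Gamma\rangle$. Let $t_+$ and $t_-$ in $[T,2T]$ minimize and maximize $w\Gamma$, respectively. Then $e_\pm\asymp n|w|$ for $C_1\le n\le1/(C_1|w|)$, with $C_1$ a large constant.

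We may assume $E(nP+C)\le n|w|$, since otherwise the bound already holds. Then $\hat s=s_0+O(e^{-t/\tau_s}+n|w|)$ up to that time. Time invariance makes $\hat\Omega$ independent of its first argument, so

$$\theta(t)=\langle\hat\Omega(ws_0)\rangle\,t+O(|w|+n^2w^2).$$

Thus $e'\le C(|w|+n^2w^2)$. For $C_1$ large, (21) gives $E(nP+C)\ge n|w|/C$ throughout the stated range of $n$. Monotonicity of $E$ completes the proof. $\square$

## Discussion

The two small parameters in the transport approximation of [1] limit it in very different ways. The effect of a slow band-limited input can be absorbed into the rotation frequency, up to an exponentially small remainder. Weak coupling deforms the density at first order, and no choice of frequency compensates for that. The two limits cross at $|w|\asymp\epsilon\lambda e^{-\sigma/\epsilon}$. To last longer, a time-invariant mean field must let the phase density change shape.

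The exponent $\sigma$ is an integral of the frequency-current curve between rheobase and the smallest applied current. It is therefore set by currents that the neurons never receive. The prefactor records how firing begins at rheobase: $1/\log(1/\epsilon)$ for the logarithmic onset of the leaky neuron, and $1/(2\pi)$ for a square-root onset.

The lower bound is a worst-case statement, and particular inputs may allow a longer lifetime. We have not treated slow synapses with coupling of order one, which [1] also considers, because the recurrent current is then neither small nor band-limited. If $F$ has a degenerate minimum or several minima, Theorem 1 still applies, but we do not claim that it is sharp.

## Materials and Methods

### Proof of Lemma 1

The function $\tau(\zeta)$ solves $d\tau/d\zeta=\epsilon T(c(\tau))$. Write $y=|\operatorname{Im}\tau|$. By (8), $|T(c(\tau))|\le T(j(y))$. Integrating along vertical lines from the real axis gives

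$$\frac1\epsilon\int_0^{y}\Omega(j)\le|\operatorname{Im}\zeta|.$$

The solution therefore continues to $|\operatorname{Im}\zeta|<H$, with $y<y_c$. Using (8) again,

$$H-|\operatorname{Im}\zeta|\le\frac1\epsilon\int_y^{y_c}\Omega(j)\le\frac C\epsilon\,j(y)\,\Omega(j(y))\le\frac C\kappa.$$

Also $|d(1/\kappa)|\le2\epsilon^{-1}\Omega(|I|)\,|dI|\le C|d\zeta|$, which is the Lipschitz property.

By (10), $dZ/d\zeta=1+\epsilon TG'c'=1+O(\kappa)$ and $|\operatorname{Im}(Z-\zeta)|\le C$. For large $K_0$, the map $\zeta\mapsto Z$ is thus bi-Lipschitz on $|\operatorname{Im}\zeta|\le H-K_0/2$, and its image covers $S$. This gives $\kappa\le C/D$.

Fix $Z\in S$, and put $\tau_0=\tau(Z)$ and $I_0=c(\tau_0)$. On a disc about $\tau_0$ of radius $|I_0|/C$ we have $|c(\tau)-I_0|\le|I_0|/2$. While it stays in this disc, the solution of $d\tau/dv=\epsilon/(F+c(\tau))$ moves at most $C\epsilon T(|I_0|)=C\kappa|I_0|$. Since $\kappa$ is small, it reaches $v_{thr}$ inside the disc and depends holomorphically on $\tau_0$.

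Along this solution,

$$dZ=\Omega\,d\tau/\epsilon+G'\,dI,\qquad dg=\Omega\,d\tau/\epsilon+g_I\,dI,$$

and $g$ runs from $0$ to $1$. Subtracting gives (12), which continues $r$ to $S$:

$$r=\int_{v_{reset}}^{v_{thr}}\big(G'(c(\tau))-g_I(v,c(\tau))\big)\,\frac{\epsilon c'(\tau)}{F(v)+c(\tau)}\,dv.$$

If $\tau$ is frozen at $\tau_0$, this integral vanishes by (5). On the disc, the integrand is at most $C\gamma\epsilon/(|I_0|(F+|I_0|))$, whose integral is $C\gamma\kappa$. The solution moves through a fraction $O(\kappa)$ of the radius, so Cauchy's estimate gives $|r|\le C\gamma\kappa^2$. Finally, apply (11). $\square$

### Proof of Lemma 2

There is a constant $\eta>0$ such that $|\operatorname{Im}c'(\tau)|\ge\eta$ whenever $|\operatorname{Im}\tau|<y_c$ and $|c(\tau)|\le2\eta$. To see this, take $\operatorname{Im}\tau\ge0$. By (8), $\operatorname{Im}\tau$ is close to $y_c$. Then (8) and Taylor's formula give

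$$a\sqrt\eta/y_c\le\operatorname{Re}c(\tau-i\sqrt\eta)\le\sqrt\eta\,\operatorname{Im}c'(\tau)+C\eta,$$

which proves the assertion for small $\eta$.

Consider the horizontal segment of length $4L/\epsilon$ centred at $Z$. We have $dW/dZ=c'(1+O(1/K_0))$. On each component of $\{|I|<2\eta\}$ in the segment, $\operatorname{Im}W$ is therefore monotone, with slope at least $\eta/2$ in absolute value. Since $\kappa\le C\min(1/D,1/|W|)$, on that component

$$\kappa\le\frac{C}{D+|x-x_0|}$$

for some $x_0$, where $x$ is the horizontal coordinate. The component contributes at most $CD^{-1/2}$ to the sum.

Where $|I|\ge\eta$, we have $|dI/dZ|\le C\epsilon$. Hence only boundedly many components reach $|I|\le\eta$. Outside them $\kappa\le C\epsilon$, and those terms contribute at most $C\epsilon^{1/2}\le CD^{-1/2}$. $\square$

### Proof of Lemma 3

Let $\ell=x+i\mathbb R$, oriented upwards. For a compactly supported Hölder function $\phi$ on $\ell$, define

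$$\mathcal C\phi(z)=\frac1{2i}\int_\ell\phi(z')\cot\pi(z'-z)\,dz',\qquad x<\operatorname{Re}z<x+1.$$

The kernel is a Cauchy kernel near its poles and is bounded, with bounded derivative, away from them. By the Plemelj–Privalov theorem [15], $\mathcal C\phi$ extends to the closed strip and satisfies

$$\mathcal C\phi(z+1)-\mathcal C\phi(z)=\phi(z)\quad(z\in\ell),\qquad \|\mathcal C\phi\|_{C^{1/2}}\le C\big(\|\phi\|_{C^{1/2}}+\|\phi\|_{L^1}\big).$$

Take $K\ge2K_0+10$. Let $\chi$ be the piecewise linear cutoff on $\ell$ that equals $1$ for $|\operatorname{Im}z|\le H-K$ and $0$ for $|\operatorname{Im}z|\ge H-K+1$. On the unit ball of $C^{1/2}(\ell)$, consider

$$\psi\longmapsto\mathcal C\big[\chi\;r(\,\cdot+\psi)\big].$$

By Lemma 1 and Cauchy's estimate, $r,r',r''$ are $O(\lambda D^{-3/2})$ within distance $1$ of the support of $\chi$. The size and the Lipschitz constant of this map are therefore at most $C\lambda K^{-1/2}$. For large $K$ it has a unique fixed point $\psi$, which $\mathcal C$ extends holomorphically to the strip. Uniqueness and uniform contraction give the reality, continuity and translation properties.

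The function $\Psi_x(z)=z+\psi(z)$ satisfies $\Psi_x(z+1)=f(\Psi_x(z))$ on the part of $\ell$ where $\chi=1$. Extend it to the right using $f$, and to the left using the local inverse of $f$. Morera's theorem shows that the pieces join holomorphically.

As long as $|\Psi_x(z)-z|\le1$, the Lipschitz property of $1/\kappa$ gives $\kappa(\Psi_x(z))\asymp\kappa(z)$. Summing $|r|$ along the orbit and applying Lemma 2 then gives $|\Psi_x(z)-z|\le C\lambda K^{-1/2}\le1/10$. By induction, the extension reaches the whole rectangle.

If $\kappa=O(\epsilon)$ on $\ell\cap S$, then $r$ and $r'$ are $O(\epsilon^2)$ near the support of $\chi$, which has length $O(1/\epsilon)$. Hence $\psi=O(\epsilon)$, and a bounded number of extension steps adds only $O(\epsilon^2)$. $\square$
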